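\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BA}{\mathcal{B}}
\newcommand{\Bs}{\mathcal{B}_{\mathrm{s}}}
\newcommand{\Bd}{\mathcal{B}_{\mathrm{d}}}
\newcommand{\Bc}{\mathcal{B}_{\mathrm{c}}}
\newcommand{\SHIQ}{\mathcal{SHIQ}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\uk}{\sqsubseteq}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\fin}[1]{[\![#1]\!]}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\Pairs}{Pairs}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\vio}{vio}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{post}[1]{\par\medskip\noindent\textbf{(#1)}\hspace{0.5em}}{\par\medskip}

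\begin{document}

\title{When Iterable Ontology Revision Must Be Reinterpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To iterate a revision operator within an ontology language, its results must belong to that language. Reinterpretation operators ensure this by renaming the receiver's symbols and adding bridging axioms. We show that, within a large class of semantics, there is no other way. We consider, under standard names, all semantics that minimize the set of changed facts along a preorder which is monotone, penalizes additional predicate symbols, and treats all objects alike. Suppose that a Horn description logic such as $\mathcal{ELH}_\bot$ or DL-Lite, with role inclusions and negated assertions, is closed under such a semantics, where arbitrary auxiliary symbols are allowed. Then every result is equivalent to the renamed old ontology together with the trigger and some inclusions between old and new readings of symbols. Corresponding characterizations, with somewhat richer bridging axioms, hold for rule languages and for the logics from $\mathcal{ALCH}$ up to $\mathcal{ALCHIQ}$ or $\mathcal{SHI}$. All these closed semantics fulfill the supplementary AGM postulates and violate each of the four static Darwiche--Pearl postulates. For equality-free rule languages over finite interpretations, we also characterize prioritized reinterpretation by four postulates that mention neither distances nor bridging axioms.
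\end{abstract}

\section{Introduction}\label{sect:intro}

An ontology that receives new information piece by piece must be revised many times, and the output of each step is the input of the next. The output therefore has to be expressible in the ontology language. This requirement is hard to reconcile with minimal change. The usual model-based operators select those models of the trigger that are closest to the models of the old ontology. For one notion of closeness after another, the result has turned out to be inexpressible in lightweight description logics \cite{calvanese10,kharlamov13,zheleznyakov19}.

Reinterpretation operators \cite{oezcep08,eschenbach10} avoid the problem. They move the receiver's symbols into an internal vocabulary, add the trigger, and relate the old reading $P'$ of a symbol to its new reading $P$ by bridging axioms such as $P\uk P'$. This has a price. A symbol is reinterpreted uniformly, so a conflict about one object can erase public information about others. Moreover, \"Oz\c{c}ep \cite{oezcep16} showed that for complex triggers these operators can violate each of the iteration postulates of Darwiche and Pearl \cite{darwiche94}. He defended uniformity informally and raised the question of adequate criteria for iterated ontology revision.

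One may hope that a better notion of closeness, combined with a more ingenious use of the internal vocabulary, gives an iterable operator without these drawbacks. The main result of this paper rules this out for every \emph{change order}. A change order is a preorder on sets of changed facts that is monotone, penalizes changes to additional symbols, and treats all objects alike. It need not be total or computable. We work under standard names, with three families of languages that contain ground literals and inclusions between symbols: lightweight description logics, rule languages, and expressive description logics without nominals. The results are as follows.

\begin{itemize}
\item Such a language is closed under revision by a change order if and only if every result is a reinterpretation, with bridging axioms from an explicit finite set that depends on the family (Theorem~\ref{thm:main}). For lightweight description logics, and orders that distinguish gains from losses, the closed semantics are weak reinterpretation operators in the sense of \cite{oezcep16} (Corollary~\ref{cor:weak}).
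\item Closure settles the iteration postulates. It implies the supplementary AGM postulates, and it implies the failure of all four static Darwiche--Pearl postulates (Proposition~\ref{prop:dp}).
\item For equality-free rule languages there is a second characterization, which assumes no order at all. Here interpretations are finite and names are not standard. Four postulates characterize the operators that add the first consistent set from a fixed list of sets of bridging axioms (Theorem~\ref{thm:post}).
\end{itemize}

Section~\ref{sect:prelim} fixes the terminology, and Section~\ref{sect:reint} defines reinterpretation. Section~\ref{sect:closure} contains the characterization by closure, and Section~\ref{sect:post} the results on postulates. Related work and a conclusion follow. The proofs are in the appendix.

\section{Terminology and Logical Preliminaries}\label{sect:prelim}

We use first-order logic with constants and with predicate symbols of positive arity. Concept symbols are unary and role symbols are binary. For symbols of equal arity, $P\uk Q$ means $\forall\vec x\,(P(\vec x)\to Q(\vec x))$, and $P\equiv Q$ stands for both inclusions.

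A \emph{language} $\LL$ is a set of sentences, called axioms, that is closed under renaming of predicate symbols. It has infinitely many symbols of each arity that it uses, including arity one. \emph{Every language is assumed to contain all ground literals, positive and negative, and all inclusions $P\uk Q$.} We call a language \emph{Horn} if its axioms are preserved under direct products of nonempty families of structures. All first-order Horn sentences have this property \cite{chang90}. A \emph{fragment of $\SHIQ$} is a language all of whose finite subsets are $\SHIQ$ ontologies \cite{horrocks99}, with negated role assertions allowed.

An \emph{ontology} is a finite set $O$ of axioms together with a finite public vocabulary $\V$ of predicate symbols. Its other predicate symbols are \emph{internal}. Different ontologies have disjoint internal vocabularies.

Except in Theorem~\ref{thm:post}, we adopt standard names, as in \cite{zheleznyakov19}. The domain is a countably infinite set $\Delta$ of constants, each denoting itself. A $\V$-interpretation is thus a set of facts $P(\vec a)$ with $P\in\V$. The set $\Mod(O)$ consists of the $\V$-interpretations that can be expanded to models of $O$. We call $O$ consistent if this set is nonempty.

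The substitution $\sigma$ replaces each $P\in\V$ by a new symbol $P'$, and $\V'$ is the set of these symbols. Constants are not renamed. A \emph{pair} $(I,J)$ of $\V$-interpretations is also viewed as one interpretation, in which $I$ interprets $\V'$ and $J$ interprets $\V$. For a set $H$ of axioms, $\Pairs(H)$ is the set of pairs that can be expanded to models of $H$. An \emph{instance} $(O_1,O_2)$ consists of a receiver's ontology and a trigger with the same public vocabulary. Its \emph{feasible} pairs are those in
\[
\Pairs(O_1\sigma\cup O_2)=\Mod(O_1)\times\Mod(O_2).
\]

The \emph{change} $\ch(I,J)$ of a pair is the set of ground literals that are false in $I$ and true in $J$. Positive literals in it are \emph{gains}, and negative ones are \emph{losses}. In general, a change is any consistent set of ground literals over finitely many predicate symbols. A pair is determined by its change and its \emph{background}, the truth values of the unchanged facts. For a given change, the background can be chosen freely. For a set $D$ of literals, $\ol D$ is the set of their complements.

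\section{Reinterpretation Operators}\label{sect:reint}

We need the simple bridging axioms of \cite{oezcep08,oezcep16} and two extensions.

\begin{definition}
Fix a public vocabulary $\V$.
\begin{enumerate}
\item The set $\Bs$ of \emph{simple} bridging axioms consists of $P\uk P'$ and $P'\uk P$ for all $P\in\V$.
\item The set $\Bd$ of \emph{diagonal} bridging axioms consists of the simple ones and those obtained from them by identifying variables, such as $\forall x\,(R'(x,x)\to R(x,x))$.
\item If $\V$ consists of concept and role symbols, the set $\Bc$ of \emph{clausal} bridging axioms consists of the simple ones and all axioms $\top\uk D_1\sqcup\dots\sqcup D_k$ with $k\geq2$. Here the $D_i$ are distinct concepts of the form $\neg A\sqcup A'$ or $\neg A'\sqcup A$ with $A\in\V$.
\end{enumerate}
For $\BA\in\{\Bs,\Bd,\Bc\}$, a \emph{$\BA$-reinterpretation} of $O_1$ by $O_2$ is an ontology $O_1\sigma\cup O_2\cup X$ with $X\subseteq\BA$. The symbols of $\V'$ are internal in it.
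\end{definition}

All three sets are finite. A simple axiom forbids all gains or all losses of a symbol. A clausal axiom forbids a combination of gains and losses at a single object. Whether a pair violates a bridging axiom depends only on its change. We write $\vio_\BA(\delta)$ for the set of axioms of $\BA$ that the change $\delta$ violates, and we use the same notation for pairs. Every change has a finite subset with the same violations.

The \emph{weak reinterpretation operators} use maximal sets $X\subseteq\Bs$ that are consistent with $O_1\sigma\cup O_2$. A selection function $\gamma$ chooses among them. We call $\gamma$ \emph{linear} if it picks the first candidate in a fixed linear order of the subsets of $\Bs$ in which every set precedes its proper subsets. Linear selection functions are maximum based in the sense of \cite{oezcep16}. With $X$ the selected set, we put
\[
O_1\otimes^\gamma O_2=O_1\sigma\cup O_2\cup X .
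\]

\section{Minimal Change and Closure}\label{sect:closure}

The next definition makes no reference to reinterpretation. For a preorder $\preceq$, we write $\prec$ for its strict part and $\approx$ for its equivalence.

\begin{definition}
A \emph{change order} is a preorder $\preceq$ on changes with the following properties.
\begin{post}{Monotonicity}
If $\delta\subseteq\varepsilon$, then $\delta\preceq\varepsilon$.
\end{post}
\begin{post}{Inertia}
If $\delta$ is finite, $\delta\subseteq\varepsilon$, and $\varepsilon$ contains a predicate symbol that does not occur in $\delta$, then $\delta\prec\varepsilon$.
\end{post}
\begin{post}{Anonymity}
For every injection $f\colon\Delta\to\Delta$, we have $\delta\preceq\varepsilon$ iff $f\delta\preceq f\varepsilon$.
\end{post}
\noindent
The order is \emph{sign-sensitive} if (Inertia) still holds when positive and negative occurrences of a symbol are counted as different symbols.
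\end{definition}

Examples are the comparison of the changed facts by inclusion \cite{satoh88} or by number \cite{dalal88}, and the comparison of the changed symbols by inclusion or by number \cite{qi09,calvanese10}. Variants with positive weights or with priorities on symbols are change orders too.

\begin{definition}
Let $\preceq$ be a change order. The set $\Min(O_1,O_2)$ of \emph{minimal} pairs consists of the feasible pairs $p$ for which no feasible $q$ has $\ch(q)\prec\ch(p)$. The result of revision is
\[
O_1*O_2=\{J\mid (I,J)\in\Min(O_1,O_2)\text{ for some }I\}.
\]
A language $\LL$ is \emph{closed} under $*$ if, for every $\V$ and all consistent $\LL$-ontologies $O_1,O_2$ with public vocabulary $\V$, some $\LL$-ontology $H$ has $\Mod(H)=O_1*O_2$.
\end{definition}

We also call a change feasible or minimal if it belongs to such a pair. The ontology $H$ may be of any size and may use any internal symbols. It need not be computable from the instance, and it need not resemble $O_1$ or $O_2$.

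Table~\ref{tab:lang} defines three families of languages and assigns bridging axioms to each.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2cm}|p{3.7cm}|p{4cm}|c}
Family & Definition & Examples & $\BA$\\\hline\hline
lightweight DLs & Horn fragments of $\SHIQ$ & DL-Lite with role inclusions, $\mathcal{ELH}_\bot$, $\mathcal{ELHI}_\bot$ & $\Bs$\\\hline
rule languages & Horn languages containing all ground Horn clauses and all diagonal bridging axioms & Datalog or existential rules, with constraints, with or without equality & $\Bd$\\\hline
expressive DLs & fragments of $\SHIQ$ containing $\mathcal{ALCH}$ & $\mathcal{ALCH}$, $\mathcal{ALCHIQ}$, $\mathcal{SHI}$ & $\Bc$
\end{tabular}
\caption{The languages of Theorem~\ref{thm:main}. All are taken to include ground literals.}
\label{tab:lang}
\end{table}

\begin{theorem}\label{thm:main}
Let $\LL$ and $\BA$ be as in a row of Table~\ref{tab:lang}, and let $\preceq$ be a change order on the changes over the symbols of $\LL$. The following are equivalent.
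\begin{enumerate}
\item $\LL$ is closed under $*$.
\item For every instance of consistent $\LL$-ontologies $O_1,O_2$ there is an $X\subseteq\BA$ with
\[
\Min(O_1,O_2)=\Pairs(O_1\sigma\cup O_2\cup X).
\]
\end{enumerate}
If these conditions hold, then the following hold as well.
\begin{enumerate}
\item[(a)] The order is \emph{$\BA$-uniform}: $\vio_\BA(\varepsilon)\subseteq\vio_\BA(\delta)$ implies $\varepsilon\preceq\delta$.
\item[(b)] If $(O_1*O_2)\cap\Mod(O_3)$ is nonempty, then it equals $O_1*(O_2\cup O_3)$.
\end{enumerate}
\end{theorem}

So if results can always be expressed at all, then one renamed copy of the old ontology suffices. In a lightweight DL, at most $2|\V|$ bridging axioms are needed. Part (a) says that closure forces uniformity. Part (b) is the model-theoretic form of the supplementary postulates (RAGM 7) and (RAGM 8) of \cite{oezcep16}, which adapt those of AGM \cite{agm85}. It holds although $\preceq$ was not assumed to be total.

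Closed semantics exist in every row. Enumerate all bridging axioms of the relevant kind, over all symbols, as $b_0,b_1,\dots$, and compare changes by $\sum\{2^i\mid b_i\in\vio_\BA(\delta)\}$. This is a sign-sensitive change order that satisfies condition~2.

\begin{corollary}\label{cor:weak}
Let $\LL$ be a lightweight DL and $\preceq$ a sign-sensitive change order. Then $\LL$ is closed under $*$ iff for every $\V$ there is a linear selection function $\gamma$ such that $O_1*O_2=\Mod(O_1\otimes^\gamma O_2)$ for all consistent $\LL$-ontologies $O_1,O_2$ over $\V$.
\end{corollary}

\begin{example}
In the library scenario of \cite{oezcep16}, a receiver believes $\mathit{Article}(a)$ and $\mathit{Article}(b)$ and is told $\neg\mathit{Article}(a)$. Weak reinterpretation gives up $\mathit{Article}(b)$ too. By Theorem~\ref{thm:main}(a), so does every change order under which a language of Table~\ref{tab:lang} is closed. Losing both facts violates the same bridging axioms as losing only the first.
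\end{example}

The proof of Theorem~\ref{thm:main} has three steps. First we give the receiver a synonym for each symbol. By (Inertia) the synonyms keep their old meaning, so closure makes the set of minimal \emph{pairs} definable. Next we take a conflict between two sets of literals, where the background is unconstrained. Model constructions available in $\LL$ turn one minimal change into a minimal change that contains a copy of any given change with the same violations. Finally we show that different minimal changes can be combined into one.

The eight semantics of \cite{calvanese10,zheleznyakov19} compare changed facts or symbols, by inclusion or by number, either globally as above or locally. The \emph{local} result collects, for each $I\in\Mod(O_1)$ separately, the $J\in\Mod(O_2)$ for which $\ch(I,J)$ is minimal. The synonym argument shows directly that internal symbols rescue none of the eight.

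\begin{proposition}\label{prop:eight}
Let $\preceq$ be a change order. Neither of the following sets equals $\Mod(H)$ for an ontology $H$ in a Horn language or in $\SHIQ$.
\begin{enumerate}
\item The result $\{A(a),B(a),A\equiv\hat A,B\equiv\hat B\}*\{A\uk\neg B\}$, provided that neither of $\{\neg A(a)\}$ and $\{\neg B(a)\}$ is strictly below the other.
\item The local result of revising $\{A\equiv\hat A\}$ by $\{\neg A(a)\}$.
\end{enumerate}
\end{proposition}

\section{Postulates for Iterated Reinterpretation}\label{sect:post}

If $\LL$ is closed under $*$, we may identify a result with an ontology that expresses it and revise again. The static Darwiche--Pearl postulates, as adapted in \cite{oezcep16}, are the following. Equivalence refers to the public vocabulary.

\begin{post}{RDP 1}
If $O_2\models O_1$, then $(O*O_1)*O_2$ is equivalent to $O*O_2$.
\end{post}
\begin{post}{RDP 2}
If $O_1\cup O_2$ is inconsistent, then $(O*O_1)*O_2$ is equivalent to $O*O_2$.
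\end{post}
\begin{post}{RDP 3}
If $O*O_2\models O_1$, then $(O*O_1)*O_2\models O_1$.
\end{post}
\begin{post}{RDP 4}
If $O_1$ is consistent with $O*O_2$, then it is consistent with $(O*O_1)*O_2$.
\end{post}

\begin{proposition}\label{prop:dp}
If a language of Table~\ref{tab:lang} is closed under revision by a change order, then this revision violates each of (RDP 1)--(RDP 4). The counterexamples use only literals and inclusions between concept symbols.
\end{proposition}

These postulates therefore cannot discriminate among the closed semantics. We now give postulates that do single out reinterpretation, among arbitrary operators.

For the rest of this section, $\LL$ is a rule language without equality and $\V$ is fixed. \emph{Interpretations are now ordinary finite structures, and different constants may denote the same element.} A pair is a finite structure for $\V'\cup\V$, so its two readings share the domain and the denotations of constants. Let $\fin{H}$ be the class of pairs that can be expanded to models of $H$. Consistency means that this class is nonempty. We write $F(O_1,O_2)=\fin{O_1\sigma\cup O_2}$ for the feasible pairs. An \emph{operator} $\circ$ maps any two $\LL$-ontologies over $\V$ to a finite set of $\LL$-axioms, which may use $\V$, $\V'$ and further internal symbols.

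\begin{post}{Preservation}
$\fin{O_1\circ O_2}\subseteq F(O_1,O_2)$.
\end{post}
\noindent
The old ontology holds in the old reading, and the trigger holds in the new one. This combines success with a semantic version of the preservation postulate of \cite{oezcep16}.

\begin{post}{Consistency}
If $F(O_1,O_2)\neq\emptyset$, then $\fin{O_1\circ O_2}\neq\emptyset$.
\end{post}

\begin{post}{Two-sided RAGM}
If $\fin{O_1\circ O_2}\cap F(N_1,N_2)$ is nonempty, then it equals $\fin{(O_1\cup N_1)\circ(O_2\cup N_2)}$.
\end{post}
\noindent
Further information on either side is simply added, as long as it is compatible with the result. This extends (RAGM 7) and (RAGM 8) to both arguments and both readings.

\begin{post}{No Speculation}
For every finite set $D$ of ground literals over $\V$, $\fin{\ol D\circ D}$ contains every pair of $F(\ol D,D)$ whose readings differ only on facts denoted by atoms of $D$.
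\end{post}
\noindent
When the trigger just reverses some literals, the operator excludes no situation in which only these were reversed. In particular, it does not conclude without need that two constants are distinct.

\begin{theorem}\label{thm:post}
Let $\LL$ be an equality-free rule language, interpreted over finite structures. An operator $\circ$ fulfills the four postulates above iff there is a list $X_1,\dots,X_n$ of subsets of $\Bs$, with $X_n=\emptyset$, such that for all $O_1,O_2$,
\[
\fin{O_1\circ O_2}=\fin{O_1\sigma\cup O_2\cup X_i}.
\]
Here $i$ is the least index for which the right side is nonempty, and $i=n$ if there is none.
\end{theorem}

The sets $X_i$ need not be maximal consistent. One more postulate on literals makes them so.

\begin{post}{Conservativity}
In the pairs of $\fin{\ol D\circ D}$, a symbol has gains only if it occurs positively in $D$, and losses only if it occurs negatively in $D$.
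\end{post}

\begin{corollary}\label{cor:post}
In the setting of Theorem~\ref{thm:post}, an operator fulfills all five postulates iff there is a linear selection function $\gamma$ with $\fin{O_1\circ O_2}=\fin{O_1\otimes^\gamma O_2}$ whenever $F(O_1,O_2)\neq\emptyset$, and $\fin{O_1\circ O_2}=\emptyset$ otherwise.
\end{corollary}

\section{Related Work}

Revision by renaming and adding a maximal consistent set of links between the two vocabularies is due to Delgrande and Schaub \cite{delgrande03} for propositional logic, and to \"Oz\c{c}ep and Eschenbach \cite{oezcep08,eschenbach10} for ontologies. \"Oz\c{c}ep characterized propositional variants by postulates based on prime implicates \cite{oezcep12a}, gave minimality postulates that the first-order operators fulfill \cite{oezcep12b}, and recast several classical operators as reinterpretation \cite{oezcep17}. He also showed that maximum based selection yields (RAGM 7) and (RAGM 8) \cite{oezcep16}. Our theorems go in the opposite direction for ontologies. They derive the bridging axioms from assumptions that do not mention them.

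The closest results on closure are those of Calvanese, Kharlamov, Nutt and Zheleznyakov \cite{calvanese10,kharlamov13,zheleznyakov19}. They examine a finite catalogue of semantics and prove inexpressibility in DL-Lite. Theorem~\ref{thm:main} treats all change orders, allows internal symbols and stronger languages, and identifies the semantics that survive. Those authors also study contraction and evolution under a protected TBox, which we do not cover. Auxiliary symbols as a means of expressing the results of change were studied for ABox updates by Liu et al.\ \cite{liu11}. Falakh and Rudolph \cite{falakh22} obtain expressible model-based revision by fixing a finite domain.

Representation theorems for AGM revision in Horn logic \cite{delgrande15} and in general logics \cite{delgrande18,falakh21} require of an order that its sets of minimal models be expressible. Theorem~\ref{thm:main} determines what such a requirement amounts to for change orders. Creignou et al.\ \cite{creignou14} instead modify the results of propositional operators so that they fall into a fragment. Distance-based revision in general \cite{lehmann01} has no finite characterization of the kind considered by Ben-Naim \cite{bennaim06}. Theorem~\ref{thm:post} concerns a smaller class, and its postulates can refer to the old reading. The extraction of a ranking in its proof follows the classical argument for choice functions \cite{arrow59}. Conflicts between the Darwiche--Pearl postulates and relevance-sensitive revision are known in propositional logic \cite{aravanis20}, and our counterexample to (RDP 1) is a variant of the one in \cite{delgrande03,oezcep16}.

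\section{Conclusion}

Reinterpretation was proposed for conflicts that arise from ambiguity. For the languages of Table~\ref{tab:lang}, it is also the only form that revision by a change order can take if results are to stay in the language. Within this class, its uniformity and its violations of the Darwiche--Pearl postulates follow from closure.

The assumptions show where finer operators must be sought. An order may depend on particular individuals. It may depend on unchanged facts, as the strong bridging axioms of \cite{oezcep16} do, or on the history of revisions. One may also approximate the result, or move to a non-Horn language with nominals. Theorem~\ref{thm:main} makes no claim about these options.

\section*{Appendix: Proofs}

Let $H$ be an ontology and $C$ a finite set of constants that includes those of $H$ and of the instance under discussion. Consider a countably infinite model of $H$ in which the members of $C$ denote distinct elements. Any bijection onto $\Delta$ that sends the denotation of each $c\in C$ to $c$ turns it into a model with standard names. We do this tacitly for products, where $c$ denotes the constant tuple, and for disjoint unions, where $c$ is interpreted in the first summand. Ontologies in $\SHIQ$ are preserved under such disjoint unions. Elements not denoted by members of $C$ are called \emph{unnamed}.

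\subsection*{Proof of Theorem~\ref{thm:main}}

Condition 2 implies condition 1 because $\LL$ contains $\BA$. For the converse we need five lemmas.

\begin{lemma}\label{lem:copy}
Let $\LL$ be closed under $*$, and let $O_1,O_2$ be consistent $\LL$-ontologies. Suppose that every minimal change $\delta$ of this instance has a finite subset $\delta_0$ with $\delta\preceq\delta_0$. Then $\Min(O_1,O_2)=\Pairs(H)$ for some $\LL$-ontology $H$.
\end{lemma}

\begin{proof}
Add a new public symbol $\hat P$ for each $P\in\V$, and put $O_1^+=O_1\cup\{P\equiv\hat P\mid P\in\V\}$. Write $\hat I$ for the copy of $I$ on the new symbols. A feasible pair $p=(I,J)$ of $(O_1,O_2)$ lifts to the feasible pair $p^+=(I\cup\hat I,J\cup\hat I)$ of $(O_1^+,O_2)$, which has the same change. Conversely, the $\V$-reduct of a feasible pair $q$ of $(O_1^+,O_2)$ is feasible, and its change is contained in $\ch(q)$. By (Monotonicity), $p$ is minimal iff $p^+$ is.

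Let $q$ be minimal, with reduct $p$. Since $\ch(p^+)\subseteq\ch(q)$, we have $\ch(q)\approx\ch(p)$, and $p$ is minimal. Choose a finite $\delta_0\subseteq\ch(p)$ with $\ch(p)\preceq\delta_0$. If $q$ changed a new symbol, (Inertia) would give $\delta_0\prec\ch(q)\preceq\delta_0$, which is impossible. So $q=p^+$. Hence
\[
O_1^+*O_2=\{J\cup\hat I\mid(I,J)\in\Min(O_1,O_2)\}.
\]
Take an ontology that expresses this set, and rename each $\hat P$ to $P'$.
\end{proof}

For a finite change $\delta$, consider the instance $(\ol\delta,\delta)$ over the symbols of $\delta$. Its feasible pairs are those whose change contains $\delta$. Such a pair $p$ is minimal iff $\ch(p)\preceq\delta$. So, if $\LL$ is closed, Lemma~\ref{lem:copy} gives an $\LL$-ontology $H_\delta$ with
\begin{equation}\label{eq:H}
\Pairs(H_\delta)=\{p\mid\delta\subseteq\ch(p)\text{ and }\ch(p)\preceq\delta\}.
\end{equation}
Membership in this set does not depend on the background.

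\begin{lemma}\label{lem:crit}
Suppose that, for every finite $\delta$ and every nonempty $\varepsilon$ with $\vio_\BA(\varepsilon)\subseteq\vio_\BA(\delta)$, there is an injection $f\colon\Delta\to\Delta$ whose range avoids the constants of $\delta$ and which satisfies $f\varepsilon\preceq\delta$. Then $\preceq$ is $\BA$-uniform.
\end{lemma}

\begin{proof}
Let $\vio_\BA(\varepsilon)\subseteq\vio_\BA(\delta)$. By (Monotonicity), we may replace $\delta$ by a finite subset with the same violations, and we may assume that $\varepsilon$, and hence $\delta$, is nonempty. Let $f$ be as in the hypothesis. Applying the hypothesis to $\delta$ itself gives an injection $g$ with $g\delta\preceq\delta$.

Apply (Anonymity) to the permutation that swaps $a$ and $g(a)$ for every constant $a$ of $\delta$. This gives $\delta\preceq g\delta$. Next apply a permutation that fixes each such $a$ and sends $g(a)$ to $f(a)$. This gives $\delta\preceq f\delta$. Thus $f\varepsilon\preceq f\delta$, and so $\varepsilon\preceq\delta$.
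\end{proof}

By \eqref{eq:H} and (Monotonicity), the hypothesis of Lemma~\ref{lem:crit} holds once we find a countable model of $H_\delta$ and an injection $f$ of $\Delta$ into its unnamed elements such that the change of the model contains $f\varepsilon$. The next two proofs construct such a model.

\begin{lemma}\label{lem:horn}
If a Horn language is closed under $*$, then $\preceq$ is $\Bd$-uniform.
\end{lemma}

\begin{proof}
Let $\delta$ and $\varepsilon$ be as in Lemma~\ref{lem:crit}, and let $C$ be the set of constants of $H_\delta$ and $\delta$.

\emph{Step 1: isolated copies of the literals of $\varepsilon$.} Let $M$ be a model of $H_\delta$ with change $\delta$ and with all background facts true. Choose pairwise distinct constants $c_{\ell,x}\notin C$, one for each $\ell\in\varepsilon$ and each constant $x$ of $\ell$.

Let $\ell=\pm P(x_1,\dots,x_n)$ be in $\varepsilon$. It violates the diagonal axiom whose variables are identified exactly as the $x_i$ are. So $\delta$ violates this axiom too. Hence $\delta$ contains a literal $\pm P(a_1,\dots,a_n)$ of the same sign such that $x_i=x_j$ implies $a_i=a_j$. The fact $P(c_{\ell,x_1},\dots,c_{\ell,x_n})$ holds in both readings of $M$. Therefore the change of $M\times M$ contains
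\[
\pm P\big((a_1,c_{\ell,x_1}),\dots,(a_n,c_{\ell,x_n})\big).
\]
This is an injective copy of $\ell$ on unnamed elements. Copies of different literals share no elements, and infinitely many unnamed elements are unused.

Since $M\times M\models H_\delta$, equation \eqref{eq:H} gives injections $h_\ell$ from the constants of $\ell$ into $\Delta\setminus C$, with pairwise disjoint ranges, such that
\[
\delta_1=\delta\cup\{h_\ell\ell\mid\ell\in\varepsilon\}\preceq\delta .
\]
Moreover, the set $E$ of constants outside $C$ that do not occur in $\delta_1$ is infinite.

\emph{Step 2: assembling the copies.} By \eqref{eq:H} there is a model $M_1$ of $H_\delta$ with change $\delta_1$ and with all background facts true. Fix $d\in E$, and extend each $h_\ell$ to $\Delta$ by sending all other constants to $d$. Let $h_0\colon\Delta\to E$ be injective. In the direct power of $M_1$ with index set $\{0\}\cup\varepsilon$, put $f(x)=(h_k(x))_k$. Coordinate $0$ ensures that $f$ is injective and has unnamed values.

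Let $\ell\in\varepsilon$ have the underlying fact $\alpha$. In coordinate $\ell$, the fact $h_\ell\alpha$ changes in the direction of $\ell$. In coordinate $0$, the fact $h_0\alpha$ is true in both readings. Now let $k\in\varepsilon\setminus\{\ell\}$ have the underlying fact $\beta$. Then $\beta\neq\alpha$, because $\varepsilon$ is consistent. The only changed fact over the range of $h_k$ is $h_k\beta$, and its only preimage under $h_k$ is $\beta$. So $h_k\alpha$ is true in both readings.

It follows that $f\ell$ belongs to the change of the power. The power is a model of $H_\delta$. A countable elementary substructure containing $f(\Delta)$ is the required model.
\end{proof}

\begin{lemma}\label{lem:shiq}
If a fragment of $\SHIQ$ is closed under $*$, then $\preceq$ is $\Bc$-uniform.
\end{lemma}

\begin{proof}
Let $\delta$ and $\varepsilon$ be as in Lemma~\ref{lem:crit}. Write $\uk^*$ for the reflexive and transitive role hierarchy of $H_\delta$, closed under inverses. Write the concepts of $H_\delta$ with universal restrictions and number restrictions as the only role constructors. Number restrictions use only simple roles, which have no transitive subrole. Let $\mathit{cl}$ consist of all subconcepts of $H_\delta$, together with $\forall T.D$ whenever $\forall S.D$ is a subconcept and $T\uk^*S$ is transitive. This is the usual device for transitive roles \cite{horrocks99}. The \emph{type} of an element is the set of concepts in $\mathit{cl}$ that it satisfies.

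\emph{Step 1: concept changes.} The \emph{pattern} of an object in a change is the set of signed concept symbols changed at that object. Let $Z(x)$ be the pattern of $x\in\Delta$ in $\varepsilon$. There are finitely many patterns. Since $\vio_{\Bc}(\varepsilon)\subseteq\vio_{\Bc}(\delta)$, each $Z(x)$ is contained in the pattern of some object in $\delta$.

Take the disjoint union of countably infinitely many copies of a model of $H_\delta$ with change $\delta$. By \eqref{eq:H}, there are pairwise disjoint infinite sets $E_Z$ of unnamed elements, one for each pattern $Z=Z(x)$, such that $\delta_1\preceq\delta$. Here $\delta_1$ consists of $\delta$ and the literals of $Z$ at each element of $E_Z$.

By \eqref{eq:H} again, there is a model $M$ of $H_\delta$ with change $\delta_1$ and the following background on $\bigcup_Z E_Z$. Every role of $\V$ holds between any two distinct elements, and no role of $\V$ has a loop. Shrink each $E_Z$ to an infinite set whose elements have the same type in $M$.

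Let $N_0$ be the disjoint union of $M$ and of a further copy $M_x$ of $M$ for each $x\in\Delta$. Let $f(x)$ be an element of the copy of $E_{Z(x)}$ in $M_x$. Then $N_0\models H_\delta$, and the change of $N_0$ contains the concept literals of $f\varepsilon$. No role of $\V\cup\V'$ holds of any pair $(f(x),f(y))$, including the case $x=y$.

\emph{Step 2: role changes.} For each gain $R(x,y)\in\varepsilon$, add the edge $R(f(x),f(y))$. For each loss $\neg R(x,y)\in\varepsilon$, add the edge $R'(f(x),f(y))$. Close the added edges under inverses and $\uk^*$, and call the resulting edges \emph{new}. Let $N$ arise by also closing under the transitivity axioms and the role hierarchy. An $S$-edge of $N$ is then old, or new, or given by a path of old and new $T$-edges for some transitive $T\uk^*S$. By the choice of the background:
\begin{quote}
$(\ast)$ If $(u,v)$ is a new $S$-edge, then in $N_0$ the element $u$ has infinitely many $S$-successors with the type of $v$.
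\end{quote}

We show by induction that every concept of $\mathit{cl}$ has the same extension in $N$ as in $N_0$. Concept symbols and Boolean connectives are immediate. In a number restriction on $S$ and $D$, the role $S$ is simple, so it has only old and new edges. By $(\ast)$, the number of $S$-successors in $D$ is either unchanged or was already infinite.

If $\forall S.D$ is false at $u$ in $N_0$, it remains false. Suppose it is true. By $(\ast)$, every old or new edge has the same pair of types as an edge of the same role in $N_0$. Hence old and new $S$-successors of $u$ satisfy $D$. For a transitive $T\uk^*S$, the type of $u$ contains $\forall T.D$. Along a $T$-edge of $N_0$, this concept forces both $D$ and $\forall T.D$ into the type of the successor. The same then holds along new $T$-edges, so every $T$-path from $u$ ends in $D$. This completes the induction. The first summand is untouched, so all assertions still hold, and $N\models H_\delta$.

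\emph{Step 3: the added edges are changes.} Let $Q$ be a role of $\V$. By \eqref{eq:H}, $H_\delta$ has a model in which, on three distinct unnamed elements, the only facts over $\V$ are $Q(u,v)$ and $Q(v,w)$, in both readings. This has two consequences. If $Q$, $Q'$ or one of their inverses is below a symbol $S\in\V\cup\V'$ in $\uk^*$, then it is not an inverse, and $S\in\{Q,Q'\}$. Also, no transitive role lies between it and $S$.

Now let $R(x,y)\in\varepsilon$. The edge $R'(f(x),f(y))$ is not old. By the two consequences, it can hold in $N$ only if it was added directly or if $R\uk^*R'$. The first is excluded because $\neg R(x,y)\notin\varepsilon$. The second is excluded because $\delta$, like $\varepsilon$, contains a gain of $R$. So $R(f(x),f(y))$ is a gain in $N$. Losses are symmetric. Thus the change of $N$ contains $f\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $Z$ be a nonempty finite set of ground literals on distinct atoms. There is an instance $G_Z$ of ground Horn clauses over these atoms such that every feasible pair changes some literal of $Z$, and each $\ell\in Z$ is the only change of some feasible pair.
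\end{lemma}

\begin{proof}
Let $Z=\{\neg\alpha_1,\dots,\neg\alpha_k,\beta_1,\dots,\beta_m\}$, and let $\alpha$ be the conjunction of the $\alpha_i$. If $m=0$, take $(\{\alpha_1,\dots,\alpha_k\},\{\alpha\to\bot\})$. Otherwise take
\[
\big(\{\alpha_1,\dots,\alpha_k,\ \beta_1\wedge\dots\wedge\beta_m\to\bot\},\ \{\alpha\to\beta_j\mid 1\le j\le m\}\big).
\]
If no $\alpha_i$ is lost, then $m>0$ and all $\beta_j$ hold in the new reading, so one of them is gained. To lose only $\alpha_i$, let all $\beta_j$ be false in both readings. To gain only $\beta_j$, let all other atoms be true in both readings.
\end{proof}

Now assume condition 1. We write $\vio$ for $\vio_\BA$.

\paragraph{Uniformity.} Lemma~\ref{lem:horn} gives (a) for rule languages, and Lemma~\ref{lem:shiq} gives it for expressive DLs. For a lightweight DL both lemmas apply. Let $\vio_{\Bs}(\varepsilon)\subseteq\vio_{\Bs}(\delta)$, where we may take $\delta$ finite. Form $\delta^+$ by adding to $\delta$, for each signed role symbol in it, a loop literal with that symbol and sign at a separate new constant. Then $\delta^+$ has the same clausal violations as $\delta$, and it has all the diagonal violations of $\varepsilon$. Hence $\varepsilon\preceq\delta^+\preceq\delta$.

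By (a), every change is equivalent to one of its finite subsets, so Lemma~\ref{lem:copy} applies to all consistent instances. Also, the changes over $\V$ fall into finitely many equivalence classes. So every feasible change lies above a minimal one.

\paragraph{Combining minimal changes.} Fix consistent $O_1,O_2$. Let $\delta_1,\dots,\delta_m$ be minimal changes that represent all violation sets of minimal pairs. We claim that there is a change $\eta$ over $\V$ with
\begin{equation}\label{eq:eta}
\vio(\delta_i)\subseteq\vio(\eta)\quad\text{and}\quad\eta\approx\delta_i\qquad\text{for all }i.
\end{equation}

In a fragment of $\SHIQ$, the disjoint union of the corresponding pairs is minimal by Lemma~\ref{lem:copy}. Let $\eta$ be its change. It has all violations of the $\delta_i$. So $\delta_i\preceq\eta$ by (a), and minimality gives $\eta\approx\delta_i$.

For a rule language, \eqref{eq:eta} follows by induction from this statement: if neither of two changes $\delta,\varepsilon$ is strictly below the other, then some $\eta$ is equivalent to both and has all their violations. To prove it, we may assume by (a) that both are finite. If one is empty, the other serves as $\eta$.

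Otherwise, for each $(\ell,k)\in\delta\times\varepsilon$, take an injective copy of $\ell$ and an injective copy of $k$, all on pairwise disjoint sets of constants. Form the instance of Lemma~\ref{lem:gadget} for these two copies, and let $G$ be the componentwise union of all these instances. A feasible change of $G$ contains a copy of every literal of $\delta$ or a copy of every literal of $\varepsilon$. Indeed, if it missed both $\ell$ and $k$, it would not be feasible for the instance of $(\ell,k)$. A diagonal axiom is always violated by a single literal. By (a), every feasible change of $G$ therefore lies above $\delta$ or above $\varepsilon$.

Let $p$ be a feasible pair of $G$ that changes exactly the copies taken from $\delta$, and let $q$ do the same for $\varepsilon$. Choose them so that all facts not mentioned in $G$ are true. Their changes are equivalent to $\delta$ and $\varepsilon$ respectively, so both pairs are minimal. By Lemma~\ref{lem:copy}, $p\times q$ is minimal too. Let $\eta$ be its change, and let $d$ be a constant not in $G$. Pairing a changed tuple of one factor with $(d,\dots,d)$ in the other shows that $\eta$ has all violations of $p$ and $q$. So $\delta\preceq\eta$ and $\varepsilon\preceq\eta$, and minimality gives both equivalences.

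\paragraph{The bridging axioms.} Put $X=\BA\setminus\vio(\eta)$, with $\eta$ as in \eqref{eq:eta}. Every minimal pair satisfies $X$. Conversely, let a feasible pair $p$ satisfy $X$. By (a) and \eqref{eq:eta}, $\ch(p)\preceq\eta\preceq\delta_i$ for all $i$. Hence $\ch(p)$ lies below every feasible change, and $p$ is minimal. This proves condition 2.

It also shows that the minimal pairs are least among the feasible pairs. If one of them satisfies $O_3$ in the new reading, the minimal pairs of $(O_1,O_2\cup O_3)$ are exactly those that do. This proves (b). \qed

\subsection*{Proof of Corollary~\ref{cor:weak}}

The results of $\otimes^\gamma$ are $\LL$-ontologies, which gives one direction. Suppose that $\LL$ is closed. Every subset of $\Bs$ is the violation set of a finite change. By Theorem~\ref{thm:main}(a), $\preceq$ induces a preorder on these subsets. By sign-sensitivity, $S\subsetneq T$ implies $S\prec T$. Extend $\prec$ to a linear order, and transfer it to the complements. This defines a linear selection function $\gamma$.

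In a given instance, \eqref{eq:eta} now forces $\vio(\delta_i)=\vio(\eta)$ for all $i$. So $\vio(\eta)$ is feasible and lies strictly below every other feasible violation set. The maximal consistent sets of bridging axioms are the complements of the inclusion-minimal feasible violation sets. Hence $\gamma$ selects $X=\Bs\setminus\vio(\eta)$. \qed

\subsection*{Proof of Proposition~\ref{prop:eight}}

1. Every feasible change contains $\neg A(a)$ or $\neg B(a)$. Both singletons are feasible, so by the proviso both are minimal. The result therefore contains $\{B(a),\hat A(a),\hat B(a)\}$ and $\{A(a),\hat A(a),\hat B(a)\}$. If $H$ existed, the result would also contain their product or their disjoint union. In both, $A$ differs from $\hat A$ and $B$ differs from $\hat B$. Any feasible change leading to such an interpretation involves at least two symbols. By (Inertia), it lies strictly above one of the singletons, a contradiction.

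2. The local result contains $\{A(b),\hat A(b)\}$ for $b\neq a$, and it contains $\{\hat A(a)\}$. Let $J$ be their product or their disjoint union, in this order. In $J$, both $A(a)$ and $\hat A(a)$ are false, and $A$ differs from $\hat A$. Let $I\models A\equiv\hat A$. If $A(a)\notin I$, the empty change is available from $I$, while $J\neq I$. If $A(a)\in I$, the change $\{\neg A(a)\}$ is available, while $\ch(I,J)$ contains both $\neg A(a)$ and $\neg\hat A(a)$. In either case, (Inertia) shows that $J$ is not selected for $I$. \qed

\subsection*{Proof of Proposition~\ref{prop:dp}}

We use the following consequence of (Monotonicity) and (Inertia). If a finite feasible change is contained in all feasible changes, then it is minimal, and minimal changes involve only its symbols. In particular, revision by a compatible trigger is union.

\emph{(RDP 1).} Let $O=\{A(a)\}$, $O_1=\{A\uk B\}$ and $O_2=\{A\uk B,\neg A(a)\}$. Then $(O*O_1)*O_2$ entails $B(a)$, whereas $O*O_2$ contains the empty interpretation.

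\emph{(RDP 2).} Let $O=\emptyset$, $O_1=\{A(a),B(a)\}$ and $O_2=\{\neg A(a)\}$. Again only the two-step result entails $B(a)$.

\emph{(RDP 3).} Let $O=\{A\uk C,\neg B(a)\}$, $O_1=\{A\uk B\}$ and $O_2=\{C\uk B,A(a),B(a)\}$. The least feasible change for $(O,O_2)$ is $\{B(a)\}$. So $A$ and $C$ are unchanged, and $O*O_2\models O_1$. The least feasible change for $(O\cup O_1,O_2)$ is $\{A(a),B(a)\}$. For $b\neq a$, the feasible pair $(\emptyset,\{A(a),B(a),A(b)\})$ has the same violations. It is minimal by Theorem~\ref{thm:main}(a), and its new reading falsifies $O_1$.

\emph{(RDP 4).} Let $O=\{A(a),\neg B(a)\}$ and $O_1=\{A\equiv B\}$. Every feasible change contains $\neg A(a)$ or $B(a)$, and both singletons are feasible. So a minimal change involves only $A$ or only $B$. Suppose that both kinds occur. Then the set $X$ of Theorem~\ref{thm:main} contains neither $A'\uk A$ nor $B\uk B'$. The feasible pair $(\{A(a),A(b)\},\{A(b),B(b)\})$ violates only these two axioms, so it is minimal. But it changes both symbols, a contradiction.

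If only $A$ changes, $O*O_1$ entails $\neg A(a)$ and $\neg B(a)$, and we take $O_2=\{B(a)\}$. If only $B$ changes, it entails $A(a)$ and $B(a)$, and we take $O_2=\{\neg A(a)\}$. Then $O*O_2$ contains a model of $O_1$, namely $\{A(a),B(a)\}$ or $\emptyset$ respectively. In both cases $(O*O_1)*O_2$ entails $\neg A(a)$ and $B(a)$, which contradicts $O_1$. \qed

\subsection*{Proof of Theorem~\ref{thm:post}}

Here $\vio$ refers to $\Bs$. For an instance $K=(O_1,O_2)$, write $R(K)=\fin{O_1\circ O_2}$. Unions of instances are taken componentwise.

Suppose that $\circ$ is given by a list. Give each pair the least index $i$ such that it satisfies $X_i$. Then $R(K)$ consists of the feasible pairs of least index, which yields the first three postulates. A pair as in (No Speculation) violates only axioms that all feasible pairs violate, so its index is least.

Now assume the four postulates. Membership in $F(K)$ or $R(K)$ is unaffected if we change the denotations of constants that occur neither in $K$ nor in its result. We call such constants \emph{fresh}. Applying (Two-sided RAGM) from both sides gives:
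\begin{equation}\label{eq:swap}
\begin{gathered}
\text{if $R(K)\cap F(K')$ and $R(K')\cap F(K)$ are both nonempty,}\\
\text{then they are equal.}
\end{gathered}
\end{equation}

\paragraph{Step 1: literals.} Let $p\in F(\ol D,D)$, and suppose that every signed symbol changed in $p$ occurs in $D$. We show that $p\in R(\ol D,D)$.

Let $E$ contain one literal for each changed fact of $p$, with its symbol and sign, and with a different fresh constant at every argument position. Let $p^*$ arise from $p$ by letting these literals denote those changes. By (No Speculation), $p^*\in R(\ol D\cup\ol E,D\cup E)$.

Next, obtain $p_0$ from $p$ by undoing all changes not denoted in $D$. Interpret the fresh constants so that each literal of $E$ denotes the same fact as a literal of $D$ with the same symbol and sign. By (No Speculation), $p_0\in R(\ol D,D)\cap F(\ol E,E)$. So (Two-sided RAGM) gives $p^*\in R(\ol D,D)$. By freshness, $p\in R(\ol D,D)$.

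\paragraph{Step 2: only violations matter.} Let $p\in R(K)$, $q\in F(K)$ and $\vio(q)\subseteq\vio(p)$. We show that $q\in R(K)$.

Let $D$ contain one literal for each signed symbol changed in $q$, with a different fresh constant at every position. Interpret these constants in $p$ and in $q$ so that both pairs lie in $F(\ol D,D)$. Then $p\in R(K)\cap F(\ol D,D)$. By Step 1, $q\in R(\ol D,D)\cap F(K)$. So $q\in R(K)$ by \eqref{eq:swap}.

Let $\UU(K)$ be the family of violation sets of the pairs in $F(K)$, and let $\CC(K)$ be that of the pairs in $R(K)$. We have shown that $\CC(K)$ is downward closed within $\UU(K)$, and that $R(K)$ consists of all feasible pairs with violation set in $\CC(K)$.

\paragraph{Step 3: ground instances.} Call an instance \emph{ground} if it consists of ground Horn clauses over $\V$. For ground $G$, the family $\UU(G)$ is upward closed, since further violations can be placed on new elements. If ground instances $G,G'$ share no constants, disjoint unions of pairs show that $\UU(G\cup G')=\UU(G)\cap\UU(G')$. For such $G,G'$, equation \eqref{eq:swap} and Step 2 give:
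\begin{equation}\label{eq:arrow}
\begin{gathered}
\text{if $\UU(G)\subseteq\UU(G')$ and $\CC(G')\cap\UU(G)\neq\emptyset$,}\\
\text{then $\CC(G)=\CC(G')\cap\UU(G)$.}
\end{gathered}
\end{equation}
In particular, moving a ground instance to entirely new constants does not alter $\CC$. So \eqref{eq:arrow} holds for all ground instances.

Every nonempty upward closed family $\UU$ of subsets of $\Bs$ equals $\UU(G)$ for some ground $G$. Indeed, $S\in\UU$ iff $S$ meets $\Bs\setminus T$ for every $T\notin\UU$. For each such $T$, choose one violating literal for each axiom of the nonempty set $\Bs\setminus T$, always on new constants. Apply Lemma~\ref{lem:gadget}, whose proof also works for finite structures, and take the union of the resulting instances.

Let $\UU_1$ be the family of all subsets of $\Bs$. As long as $\UU_i$ is nonempty, choose a ground $G_i$ with $\UU(G_i)=\UU_i$, and put $\CC_i=\CC(G_i)$ and $\UU_{i+1}=\UU_i\setminus\CC_i$. By Step 2, $\UU_{i+1}$ is upward closed. By (Consistency), $\CC_i$ is nonempty. So the process ends with a partition $\CC_1,\dots,\CC_n$ of $\UU_1$. We say that the sets in $\CC_i$, and the pairs with these violation sets, have \emph{rank} $i$. Rank is monotone under inclusion. If $G$ is ground and $i$ is the least rank in $\UU(G)$, then $\UU(G)\subseteq\UU_i$. By \eqref{eq:arrow}, $R(G)$ consists of the feasible pairs of least rank.

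\paragraph{Step 4: arbitrary instances.} Let $K=(O_1,O_2)$ have feasible pairs. Choose feasible pairs $p_1,\dots,p_m$ that represent all of $\UU(K)$, and let $W$ be the product of their domains. Pull each $p_j$ back to $W$ along the $j$th projection, and let every constant denote the tuple of its denotations. Since $\LL$ has no equality, this preserves feasibility and violation sets. We keep the names $p_j=(I_j,J_j)$. An intersection of a nonempty family of the $I_j$ is the pullback of the product of the corresponding original structures. It therefore expands to a model of $O_1$. The same holds for the $J_j$ and $O_2$.

Name each element of $W$ by a fresh constant. Let $N_1$ be the finite set of ground Horn clauses over $\V$ and these constants that hold in all $I_j$. Define $N_2$ in the same way from the $J_j$, and put $G=(N_1,N_2)$. Every $p_j$ is feasible for $G$.

Let $q\in F(G)$. The truth values that $q$ assigns to the ground atoms over the fresh constants define a pair $q^\circ$ on $W$, with $\vio(q^\circ)\subseteq\vio(q)$. Interpret the constants in $q^\circ$ as in the $p_j$. Let $Y$ be the set of atoms true in its old reading. The clause $\bigwedge Y\to\bot$ is not in $N_1$, so some $I_j$ contains $Y$. For each atom $\alpha\notin Y$, the clause $\bigwedge Y\to\alpha$ is not in $N_1$, so some $I_j$ contains $Y$ and omits $\alpha$. Thus $Y$ is the intersection of a nonempty family of the $I_j$. The new reading is treated in the same way. Hence $q^\circ\in F(K)$.

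It follows that $F(G)$ and $F(K)$ have the same least rank $i$. By Step 3, $p_j\in R(G)$ iff $p_j$ has rank $i$, and there is such a $j$. By (Consistency) and Step 2, some $p_j$ lies in $R(K)$. So \eqref{eq:swap} applies to $K$ and $G$, and it shows that $p_j\in R(K)$ iff $p_j$ has rank $i$. By Step 2, $R(K)$ consists of the feasible pairs of least rank.

\paragraph{Step 5: the list.} Let $S,T\in\CC_i$, and take pairs in $R(G_i)$ with these violation sets. Add to each pair a new element $e$ such that $P(e,\dots,e)$ holds in both readings for every $P\in\V$, and no other fact involves $e$. By Step 2, both pairs remain in $R(G_i)$. Their product is in $R(G_i)$ because $\LL$ is Horn. Its violation set is $S\cup T$: a violation in one factor persists when paired with $(e,\dots,e)$, and an axiom true in both factors is true in the product.

So $\CC_i$ is closed under unions and has a largest member $U_i$. Put $X_i=\Bs\setminus U_i$. By monotonicity of rank, the rank of a pair is the least $i$ such that it satisfies $X_i$, and $U_n=\Bs$. Together with Step 4 this gives the required equation. If there are no feasible pairs, it follows from (Preservation). \qed

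\subsection*{Proof of Corollary~\ref{cor:post}}

Assume the five postulates, and let $S\subsetneq T\subseteq\Bs$. Let $D$ contain one violating literal for each axiom of $S$, on distinct constants. The feasible violation sets of $(\ol D,D)$ are the supersets of $S$. By (Conservativity), only $S$ is selected, so $S$ has smaller rank than $T$. Since each $\CC_i$ has a largest member, it is a singleton. The list therefore enumerates all subsets of $\Bs$, each before its proper subsets. Its first consistent member is maximal consistent, and it is the set chosen by the corresponding linear selection function.

Conversely, a linear selection function is given by such a list, so the first four postulates hold by Theorem~\ref{thm:post}. If $(\ol D,D)$ has feasible pairs, its only maximal consistent set of bridging axioms consists of the axioms that no literal of $D$ violates. This gives (Conservativity). \qed

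\end{document}
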